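\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Optimality of Likelihood Ratio Quantizers for Distributed Detection under Secrecy Constraints: Beyond Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sensor quantizers that maximize the Kullback-Leibler (KL) divergence at a fusion center (FC) while the KL divergence at an eavesdropper (Eve) is held below a given level. Likelihood ratio quantizers (LRQs) are known to be optimal for one-bit messages over binary symmetric channels when Eve's channel is the noisier one. We prove that they are optimal for any number $M$ of levels over $M$-ary symmetric channels, again with a noisier Eve. The result also covers a class of asymmetric channels and every R\'enyi order in $(0,2]$. For KL divergence, we obtain two characterizations of the channels for which LRQs are optimal under every observation model. First, let $M\ge3$, let the FC's channel be ideal, and let Eve's channel be discrete and permutation-symmetric with positive transition probabilities. Then the condition is that Eve's channel be an $M$-ary symmetric channel with erasures. Second, for $M=2$ and arbitrary output alphabets, the condition is that the ratio of the two channels' Fisher informations be quasi-convex. For asymmetric channels, the necessity of this condition refers to quantizers whose detection probability is at least their false-alarm probability. The condition holds for Gaussian and Rayleigh fading links with a weaker Eve, and fails for some degraded eavesdroppers. Throughout, we assume that the unquantized observation has finite divergence, or that the channels are discrete with positive transition probabilities.
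\end{abstract}

\begin{IEEEkeywords}
Distributed Detection, Eavesdroppers, Multilevel Quantization, Kullback-Leibler Divergence, Fisher Information.
\end{IEEEkeywords}

\section{Introduction}

In a distributed detection network, sensors quantize their observations and report them to a fusion center (FC), which decides between two hypotheses \cite{Varshney}. Quantizer design is tractable largely because of a structural result. Tsitsiklis showed in \cite{Tsitsiklis} that, for convex criteria such as Kullback-Leibler (KL) divergence, it suffices to compare the likelihood ratio with a set of thresholds. Such rules are called likelihood ratio quantizers (LRQs), or likelihood ratio tests (LRTs) when there are two levels. Pensia \emph{et al.} in \cite{Pensia} and Ghazi \emph{et al.} in \cite{Ghazi} obtained counterparts under local differential privacy, which is a linear constraint on the quantizer. All of these results come from identifying the extreme points of the feasible set. A bound on the divergence at an eavesdropper (Eve) creates a curved family of new extreme points that are not LRQs, so a different argument is needed.

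Several authors have studied eavesdropping in detection networks (see \cite{Survey} for a survey). Marano \emph{et al.} in \cite{Marano} designed censoring rules against an Eve who only sees whether a sensor transmits. Li \emph{et al.} in \cite{LiBayes,LiNP} proved the optimality of LRTs in two-sensor networks where Eve intercepts one local decision. Guo \emph{et al.} in \cite{Guo} studied the largest achievable ratio between the performance of the FC and that of Eve. The problem considered here goes back to Nadendla \emph{et al.} \cite{NCV}, who conjectured from numerical evidence that an LRT maximizes the FC's KL divergence when Eve's is constrained. Nadendla and Varshney established this in \cite[Theorem 1]{NV} for binary quantizers and binary symmetric channels (BSCs), with Eve's channel the noisier one. To our knowledge, theirs is the strongest structural result for this problem. Their idea is to follow the FC's divergence along a level curve of Eve's divergence, and we use this idea as well. Their calculation, however, is specific to one-bit messages and to BSCs.

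In this paper, we go beyond both restrictions. Under a finiteness assumption (Assumption \ref{as:finite}), which always holds for noisy BSCs, we prove three results.
\begin{enumerate}
\item LRQs are optimal for every number of levels $M$ when both links are $M$-ary symmetric channels and Eve's link is at least as noisy as the FC's (Theorem \ref{th:main}). The theorem also covers a class of asymmetric channels, and KL divergence may be replaced by the R\'enyi divergence of any order in $(0,2]$.
\item Let $M\ge3$ and let the FC's link be ideal. Among permutation-symmetric discrete channels to Eve with positive transition probabilities, LRQs are KL-optimal for all observation models exactly for the $M$-ary symmetric channels with erasures (Theorem \ref{th:converse}).
\item Let $M=2$ and let the output alphabets be arbitrary. Over the search space of \cite{NV}, LRTs are KL-optimal for all observation models if and only if the ratio of the Fisher informations of the two channels is quasi-convex (Theorem \ref{th:binary}). Thus the LRT structure conjectured in \cite{NCV} holds for Gaussian and Rayleigh fading links with a weaker Eve, but not for every degraded Eve.
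\end{enumerate}

Section \ref{sec:model} describes the model and states the design problem. Section \ref{sec:mary} treats $M$-ary quantizers, and Section \ref{sec:binary} treats binary quantizers over general channels. Section \ref{sec:network} applies the results to networks of non-identical sensors, and Section \ref{sec:conclusion} concludes the paper. The two longest proofs are given in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

Consider $N$ sensors whose observations are i.i.d. in time and independent across sensors under each of the hypotheses $H_0$ and $H_1$. We describe one sensor and omit its index. Its observation $r$ has law $P_0$ under $H_0$ and $P_1$ under $H_1$, on an arbitrary measurable space. We call $(P_0,P_1)$ the \emph{observation model}. Let $\mu=P_0+P_1$ and $\tau=dP_1/d\mu$, so that the likelihood ratio is $\Lambda=\tau/(1-\tau)\in[0,\infty]$.

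An $M$-ary quantizer $\gamma$ sends the symbol $u\in\{1,\dots,M\}$ with probability $\gamma_u(r)$. Its \emph{operating point} is the pair of probability vectors $(\mathbf x,\mathbf y)$ with
\[
x_u=\int\gamma_u\,dP_0,\qquad y_u=\int\gamma_u\,dP_1 .
\]
Let $\Gamma$ be the set of all operating points. We call $\gamma$ an LRQ if there are a permutation $\sigma$ and thresholds $0=\lambda_0\le\dots\le\lambda_M=\infty$ such that $\gamma_{\sigma(j)}=0$ almost everywhere outside $\{\lambda_{j-1}\le\Lambda\le\lambda_j\}$. An LRQ randomizes only at its thresholds, so it is deterministic when $\Lambda$ has no atoms.

The symbol reaches the FC through a memoryless channel $W$, and Eve through a memoryless channel $V$. Different sensors have independent channels. By a \emph{discrete} channel we mean one with finitely many outputs. The sensor contributes
\[
D_{FC}=D(\mathbf xW\|\mathbf yW),\qquad D_E=D(\mathbf xV\|\mathbf yV)
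\]
to the KL divergences at the two receivers (logarithms are natural). By Stein's lemma \cite{Cover}, the sums $\mathcal D_{FC}$ and $\mathcal D_E$ of these contributions over all sensors are the receivers' best miss exponents under a false-alarm constraint. This leads to the following problem, posed in \cite{NV} for $M=2$ and BSCs.

\begin{problem}\label{pr:network}
Given $\alpha\ge0$, choose the $N$ quantizers to maximize $\mathcal D_{FC}$ subject to $\mathcal D_E\le\alpha$.
\end{problem}

If the sensors are identical and use a common quantizer, we obtain the following problem with $\tilde\alpha=\alpha/N$.

\begin{problem}\label{pr:single}
Given $\tilde\alpha\ge0$, maximize $D_{FC}$ over $(\mathbf x,\mathbf y)\in\Gamma$ subject to $D_E\le\tilde\alpha$.
\end{problem}

One quantizer \emph{dominates} another if its $D_{FC}$ is no smaller and its $D_E$ is no larger. We say that LRQs are \emph{universally optimal} for $(W,V)$ if, for every observation model, every quantizer is dominated by an LRQ. Equivalently, Problem \ref{pr:single} has an LRQ solution for every observation model and every $\tilde\alpha$.

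Our first theorem holds for a family of divergences. For $0<s\le2$, define $f$ by $f(1)=f'(1)=0$ and $f''(z)=z^{s-2}$. Let $\phi(a,b)=bf(a/b)$, extended to $a,b\ge0$ by lower semicontinuity, and let
\[
D_s(\mathbf p\|\mathbf q)=\sum_z\phi(p_z,q_z),
\]
with an integral in place of the sum for general alphabets. Then $D_1$ is the KL divergence. For $s\neq1$, the R\'enyi divergence of order $s$ is $\frac1{s-1}\log(1+s(s-1)D_s)$, an increasing function of $D_s$. The orders $s=\frac12$ and $s=2$ correspond to the Bhattacharyya distance and the $\chi^2$-divergence. Up to and including Theorem \ref{th:main}, both $D_{FC}$ and $D_E$ may be defined with any one $D_s$. After that, $s=1$. We only consider observation models that satisfy the following assumption.

\begin{assumption}\label{as:finite}
Either $D_s(P_0\|P_1)<\infty$, or both channels are discrete with positive transition probabilities.
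\end{assumption}

\begin{lemma}\label{le:compact}
The set $\Gamma$ is convex and compact. For discrete channels, $D_{FC}$ and $D_E$ are finite and continuous on $\Gamma$.
\end{lemma}

\begin{proof}
The quantizers form a convex, weak-$*$ compact subset of $L^\infty(\mu)^M$, and $\Gamma$ is its image under a weak-$*$ continuous linear map.

Each channel output has probabilities $(a,b)=(\int h\,dP_0,\int h\,dP_1)$ for some $0\le h\le1$. The function $\phi$ is continuous where $b>0$, and everywhere if $s<1$. This settles the case of positive transition probabilities and the case $s<1$. Otherwise $s\ge1$ and $D_s(P_0\|P_1)<\infty$, so $P_0\ll P_1$. Jensen's inequality then gives $0\le\phi(a,b)\le\int h\,f(dP_0/dP_1)\,dP_1$. The right side tends to zero with $b$, because $f(dP_0/dP_1)$ is $P_1$-integrable.
\end{proof}

\section{Optimal Design of $M$-ary Quantizers}\label{sec:mary}

We call a channel with inputs and outputs in $\{1,\dots,M\}$ a \emph{substitution channel} if
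\begin{equation}\label{eq:subst}
W(z|u)=\theta\,\mathbf 1\{z=u\}+w_z
\end{equation}
for a real number $\theta$ and nonnegative numbers $w_z$. In other words, the probability of receiving a given wrong symbol does not depend on the symbol sent. The ideal channel has this form, and so does every channel with binary input and binary output. When all $w_z$ are equal, we obtain the \emph{$M$-ary symmetric channel}. In terms of its error probability $\rho$, it has $w_z=\rho/(M-1)$ and $\theta=1-M\rho/(M-1)$.

We find the structure of the optimal quantizer in two steps. First, we show that a quantizer that is not an LRQ has two symbols between which probability can be moved in every direction. Then, we examine such moves along Eve's constraint boundary.

Call a symbol $u$ \emph{used} if $x_u+y_u>0$. For a used symbol, let $I_u$ be the smallest closed interval such that $\gamma_u=0$ almost everywhere on $\{\tau\notin I_u\}$. Two symbols $u\ne v$ are \emph{separated} if one of them is unused, or $\max I_u\le\min I_v$, or $\max I_v\le\min I_u$. Let
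\[
Z_{uv}=\Big\{\Big(\int h\,dP_0,\int h\,dP_1\Big):\ 0\le h\le\gamma_u+\gamma_v\Big\}.
\]
Replacing $(\gamma_u,\gamma_v)$ by $(h,\gamma_u+\gamma_v-h)$ moves $(x_u,y_u)$ to any desired point of $Z_{uv}$. It does not change $x_u+x_v$, $y_u+y_v$, or the probabilities of the other symbols.

\begin{lemma}\label{le:pairs}
If all pairs of symbols are separated, then $\gamma$ is an LRQ. If $u$ and $v$ are not separated, then $(x_u,y_u)$ is an interior point of $Z_{uv}\subset\mathbb R^2$.
\end{lemma}

\begin{proof}
For the first statement, sort the used symbols by the midpoints of their intervals. By separation, each interval ends no later than the next one begins, and this provides the thresholds.

For the second statement, suppose that $(x_u,y_u)$ is not interior to the convex set $Z_{uv}$. Then it maximizes a nonzero linear functional over $Z_{uv}$. Hence $h=\gamma_u$ maximizes $\int h\,\psi(\tau)\,d\mu$ for some nonzero affine function $\psi$. Almost everywhere, we then have $\gamma_v=0$ where $\psi(\tau)>0$, and $\gamma_u=0$ where $\psi(\tau)<0$. So $u$ and $v$ are separated.
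\end{proof}

When $M=2$, the two symbols carry total probability one under both hypotheses, and this is the situation analyzed in \cite{NV}. When $M\ge3$, the two totals are in general different. The following proposition allows for this.

\begin{prop}\label{pr:exchange}
Let $0<s\le2$ and $S,T>0$. Let the offsets $(d_1,e_1)$ and $(d_2,e_2)$ be nonnegative multiples of a common nonzero vector in $[0,\infty)^2$. For $(a,b)\in(0,S)\times(0,T)$, define
\begin{align*}
F(a,b)&=\phi(a,b)+\phi(S-a,T-b),\\
G(a,b)&=\phi(a+d_1,b+e_1)+\phi(S-a+d_2,T-b+e_2).
\end{align*}
Through every point there passes a smooth curve $a=a(b)$, defined on an open interval, on which $G$ is constant and which has the following property. If $F$ has a local maximum along the curve at the given point, then
\begin{enumerate}
\item[(i)] $F$ is constant on the curve near that point;
\item[(ii)] if also $d_1=e_1>0$ and $d_2=e_2>0$, then $S=T$ and the point satisfies $a=b$.
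\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{ap:exchange}.
\end{proof}

We can now prove the main theorem. We call a symbol \emph{uninformative} if $x_u=y_u$.

\begin{thrm}\label{th:main}
Let $M\ge2$ and $0<s\le2$, and let Assumption \ref{as:finite} hold. Let $W$ be a substitution channel with parameters $(\theta,w)$. Let $V=WW'$, where $W'$ is a substitution channel with parameters $(\theta',w')$ that either has $\theta'\ge0$ or is symmetric.
\begin{enumerate}
\item[(i)] Every $M$-ary quantizer is dominated by an LRQ, and Problem \ref{pr:single} has an LRQ solution for every $\tilde\alpha\ge0$.
\item[(ii)] If $\theta\ne0$, $\theta'>0$ and all $w'_z>0$, then every solution of Problem \ref{pr:single} is an LRQ once its uninformative symbols are merged into one.
\end{enumerate}
In particular, for $M$-ary symmetric channels with error probabilities $0\le\rho_{fc}\le\rho_e\le(M-1)/M$, statement (i) holds. Statement (ii) holds as well if the last two inequalities are strict.
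\end{thrm}

\begin{proof}
If $\theta=0$, then $D_{FC}\equiv0$ and a constant quantizer dominates all others. If $\theta'=0$, then $D_E\equiv0$, and (i) follows from the case in which $W'$ is ideal. So assume $\theta\theta'\neq0$.

By Lemma \ref{le:compact}, the optimal operating points of Problem \ref{pr:single} form a nonempty compact set. Let $\gamma$ be any solution, and suppose that $u$ and $v$ are not separated. By Lemma \ref{le:pairs}, we can move $(x_u,y_u)$ a short distance in any direction, at the expense of $(x_v,y_v)$. By \eqref{eq:subst}, this affects only the outputs $u$ and $v$ of the two channels. At the FC, these outputs have probabilities $(a,b)$ and $(S-a,T-b)$, where
\[
a=\theta x_u+w_u,\qquad b=\theta y_u+w_u,
\]
and $S,T\le1$ are fixed. Since $\theta\ne0$, the point $(a,b)$ can also be moved in any direction. In particular, it lies in $(0,S)\times(0,T)$. Up to an additive constant, $D_{FC}=F(a,b)$.

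Next, consider Eve. Since $\phi$ is homogeneous of degree one, $D_E=|\theta'|\,G(a,b)$ up to an additive constant, with the following offsets.
\begin{itemize}
\item If $\theta'>0$, Eve's output $u$ has probabilities $\theta'(a+w'_u/\theta',\,b+w'_u/\theta')$, and similarly for $v$. So $d_1=e_1=w'_u/\theta'$ and $d_2=e_2=w'_v/\theta'$.
\item If $\theta'<0$, all $w'_z$ have a common value $\nu|\theta'|$, and $\nu\ge1$ because $W'(z|z)\ge0$. Eve's output $v$ has probabilities $|\theta'|(a+\nu-S,\,b+\nu-T)$, and her output $u$ has probabilities $|\theta'|(\nu-a,\nu-b)$. So both offsets equal the nonnegative vector $(\nu-S,\nu-T)$.
\end{itemize}
In both cases Proposition \ref{pr:exchange} applies. Short moves along its curve are feasible and preserve $D_E$. As $\gamma$ is optimal, $F$ has a local maximum along the curve. By part (i) of the proposition, all nearby points of the curve are optimal too. Along the curve, $y_u$ can be both increased and decreased while $y_u+y_v$ stays fixed. Hence some solution has a larger value of $\sum_j jy_j$ than $\gamma$.

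It follows that a solution which maximizes $\sum_j jy_j$ has all its pairs separated, and is an LRQ by Lemma \ref{le:pairs}. To dominate a given quantizer, take $\tilde\alpha$ equal to its $D_E$. This proves (i).

Under the hypotheses of (ii), part (ii) of the proposition shows that two symbols of a solution that are not separated are both uninformative. A used uninformative symbol $v$ satisfies $\int\gamma_v(2\tau-1)\,d\mu=0$, so $\frac12\in I_v$. The interval of an informative symbol cannot lie between two such intervals, since it would then equal $\{\frac12\}$. So it lies on the same side of all of them. After merging, all pairs are therefore separated, which proves (ii).

Finally, a cascade of symmetric channels is symmetric, and its parameter is the product $\theta\theta'$. This gives the last assertion.
\end{proof}

For $M=2$, $s=1$ and BSCs, Theorem \ref{th:main} reduces to \cite[Theorem 1]{NV}. Note also that either link may erase its output with a probability that does not depend on the input. This multiplies the corresponding divergence by a constant, so statement (i) continues to hold.

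\subsection*{Other Symmetric Channels to Eve}

When the FC's link is ideal, every channel to Eve is a degraded version of it. One might then expect LRQs to be optimal for any sufficiently symmetric $V$. We call a discrete channel \emph{permutation-symmetric} if every permutation of its inputs can be undone by a permutation of its outputs. Merging outputs whose columns in the transition matrix are proportional does not change $D_E$, so we identify channels that differ only in this way. For positive channels in this class, the next theorem shows that Theorem \ref{th:main} cannot be extended.

\begin{thrm}\label{th:converse}
Let $M\ge3$ and $s=1$. Let $W$ be ideal, and let $V$ be a permutation-symmetric discrete channel with positive transition probabilities. Then LRQs are universally optimal if and only if $V$ is an $M$-ary symmetric channel followed by an erasure channel (whose erasure probability may be zero).
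\end{thrm}

\begin{proof}
Sufficiency follows from Theorem \ref{th:main} and the remark on erasures. Necessity is proved in Appendix \ref{ap:converse}.
\end{proof}

For example, let Eve's link switch at random between two ternary symmetric channels with different error probabilities in $(0,\frac23)$, and let Eve know the state. For some observation model and some $\tilde\alpha$, every feasible LRQ is then strictly suboptimal. We will see that this cannot happen for $M=2$ when the FC's link is ideal.

\section{Optimal Design of Binary Quantizers in the Presence of General Channels}\label{sec:binary}

In this section, the symbols are $0$ and $1$, and the output alphabets are arbitrary. We write the operating point as $(x,y)$, the probabilities of sending $1$ under $H_0$ and $H_1$, and regard $\Gamma$ as a subset of the unit square. By Lemma \ref{le:pairs}, every boundary point of $\Gamma$ belongs to an LRT. By the Neyman-Pearson lemma, the LRTs that send $1$ for large $\Lambda$ trace the upper boundary, which is called the LRT curve. The search space in \cite{NV} is the part of $\Gamma$ where $y\ge x$.

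Consider a channel whose two inputs produce distinct output laws, with densities $q_0$ and $q_1$. Let $q_t=(1-t)q_0+tq_1$. The Fisher information of this family is
\[
J(t)=\int\frac{(q_1-q_0)^2}{q_t},\qquad 0<t<1,
\]
where integrals are taken over $\{q_0+q_1>0\}$. It is positive, and it is finite and continuous because $q_t\ge\min\{t,1-t\}(q_0+q_1)$. We first record two elementary identities.

\begin{lemma}\label{le:fisher}
We have
\begin{align}
t(1-t)J(t)&=1-\int\frac{q_0q_1}{q_t},\label{eq:concave}\\
D(q_x\|q_y)&=\int_x^y(t-x)J(t)\,dt.\label{eq:integral}
\end{align}
Under Assumption \ref{as:finite}, $D_{FC}$ and $D_E$ are continuous on $\Gamma$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:concave} follows from $t(1-t)(q_1-q_0)^2+q_0q_1=q_tq_{1-t}$. Equation \eqref{eq:integral} follows from $\frac{d}{dt}\phi(q_x,q_t)=(t-x)(q_1-q_0)^2/q_t$ and Tonelli's theorem.

For continuity, by Lemma \ref{le:compact} we may assume $D(P_0\|P_1)<\infty$. By \eqref{eq:concave}, the integrand in \eqref{eq:integral} is at most $\max\{1/y,1/(1-y)\}$ in absolute value. This gives continuity where $0<y<1$. Since $P_0\ll P_1$, the only other points of $\Gamma$ are $(0,0)$ and $(1,1)$. Near them, $D(q_x\|q_y)$ is at most the divergence over an ideal channel, which tends to zero by Lemma \ref{le:compact}.
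\end{proof}

Let $J_{FC}$ and $J_E$ be the Fisher informations of the two channels, and define
\[
R(t)=J_{FC}(t)/J_E(t).
\]
Recall that $R$ is \emph{quasi-convex} if $R(t_2)\le\max\{R(t_1),R(t_3)\}$ whenever $t_1<t_2<t_3$. By \eqref{eq:integral}, the level curves of $D_E$ in the region $0<x<y<1$ are graphs $y=y(x)$, along which
\begin{equation}\label{eq:slope}
\frac{dy}{dx}=\frac{\int_x^yJ_E(t)\,dt}{(y-x)J_E(y)}>0,\qquad
\frac{dD_{FC}}{dx}=\int_x^y\big[R(y)-R(t)\big]J_E(t)\,dt .
\end{equation}
The second formula determines the behavior of $D_{FC}$ on Eve's constraint boundary.

\begin{prop}\label{pr:arc}
Let $R$ be quasi-convex. From any point on an arc of a level curve of $D_E$ in $0<x<y<1$, there is a direction in which $D_{FC}$ is nondecreasing up to the end of the arc.
\end{prop}

\begin{proof}
It suffices to show that if $dD_{FC}/dx>0$ at a point $(x_1,y_1)$ of the arc, then $dD_{FC}/dx\ge0$ at every later point $(x_2,y_2)$.

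By \eqref{eq:slope}, some $t_0<y_1$ has $R(t_0)<R(y_1)$. Quasi-convexity then makes $R$ nondecreasing on $[y_1,1)$. Hence, in the integral \eqref{eq:slope} at $(x_2,y_2)$, the range $t\ge y_1$ contributes a nonnegative amount. If $x_2<y_1$, the remaining range contributes at least
\[
\int_{x_2}^{y_1}\big[R(y_1)-R(t)\big]J_E(t)\,dt .
\]
The set $\{t:R(t)\le R(y_1)\}$ is an interval containing $y_1$. If it contains $x_2$, the integrand is nonnegative. Otherwise the integrand is negative on $[x_1,x_2]$. The integral then exceeds the same integral over $[x_1,y_1]$, which is positive.
\end{proof}

A channel is \emph{output-symmetric} if some involution of its outputs exchanges its two output laws.

\begin{thrm}\label{th:binary}
Let $s=1$, and let $W$ and $V$ be binary-input channels, each with two distinct output laws. The following are equivalent.
\begin{enumerate}
\item[(a)] $R$ is quasi-convex on $(0,1)$.
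\item[(b)] For every observation model satisfying Assumption \ref{as:finite}, every binary quantizer with $y\ge x$ is dominated by an LRT with $y\ge x$.
\end{enumerate}
Condition (a) implies that LRTs are universally optimal, with no restriction on the sign of $y-x$. If both channels are output-symmetric, it is also necessary for universal optimality.
\end{thrm}

\begin{proof}
\emph{(a) implies (b).} A point with $x=y$ is dominated by a constant quantizer, and a boundary point of $\Gamma$ already belongs to an LRT. So take an interior point with $y>x$. Follow its level curve of $D_E$ in the direction given by Proposition \ref{pr:arc}, for as long as the curve stays in the interior of $\Gamma$. Both coordinates are monotone, so the curve has a limit point in $\Gamma$. By continuity, the limit has the same positive value of $D_E$, and so lies above the diagonal. Its $D_{FC}$ is at least the initial value. It lies on the boundary of $\Gamma$, for otherwise the curve could be continued. This is the required LRT.

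\emph{(b) implies (a).} Suppose that $t_1<t_2<t_3$ and $R(t_2)>\max\{R(t_1),R(t_3)\}$. For small $\tilde\alpha>0$, let $E_j=(t_j,y_j)$ be the point above the diagonal at which $D_E=\tilde\alpha$. As $\tilde\alpha\to0$, we have $y_j\to t_j$, and \eqref{eq:integral} gives $D_{FC}(E_j)/\tilde\alpha\to R(t_j)$. Fix $\tilde\alpha$ so small that all $y_j<1$ and
\begin{equation}\label{eq:hump}
D_{FC}(E_2)>\max\{D_{FC}(E_1),D_{FC}(E_3)\}.
\end{equation}
We construct an observation model in which $E_2$ is achievable and is better than every feasible LRT with $y\ge x$.

At a point with $0<x<y<1$, the second derivative of $D_E$ in a direction $(\xi,\eta)\ne0$ is
\[
\int\frac{(q_1-q_0)^2}{q_x}\Big(\xi-\eta\frac{q_x}{q_y}\Big)^2,
\]
where $q_0,q_1$ are Eve's densities. This is positive, because $q_x/q_y<1$ on $\{q_1>q_0\}$ and $q_x/q_y>1$ on $\{q_1<q_0\}$. Let $T_j$ be the tangent line to the level curve at $E_j$. Since $D_E$ is convex, every point of $\{D_E\le\tilde\alpha\}$ other than $E_j$ lies strictly below $T_j$.

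In particular, $E_3$ lies below $T_1$, and $E_1$ lies below $T_3$. So $T_1$ is steeper than $T_3$, and they meet at a point $E$ with abscissa in $(t_1,t_3)$. The points $O=(0,0)$ and $I=(1,1)$ also lie strictly below both lines. Hence the polygonal path $O,E_1,E,E_3,I$ has four positive, finite, decreasing slopes. It is the LRT curve of the four-letter model whose probabilities under $H_0$ and $H_1$ are the horizontal and vertical increments of the path.

The point $E_2$ lies between this path and the diagonal, so it is achievable. The points of the path with $D_E\le\tilde\alpha$ lie on the segments $OE_1$ and $E_3I$. On these segments, convexity bounds $D_{FC}$ by $D_{FC}(E_1)$ and $D_{FC}(E_3)$, respectively. By \eqref{eq:hump}, statement (b) fails.

Finally, exchanging the two input symbols maps $(x,y)$ to $(1-x,1-y)$ and $R(t)$ to $R(1-t)$. This preserves quasi-convexity, so (a) also covers quantizers with $y<x$. For output-symmetric channels, both divergences are invariant under $(x,y)\mapsto(1-x,1-y)$. Universal optimality then implies (b).
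\end{proof}

\subsection*{Illustrative Examples}

We now apply the criterion to some common links. In the \emph{Gaussian channel} with signal-to-noise ratio (SNR) $S>0$, the receiver observes $\pm\sqrt S$ plus standard Gaussian noise. In the \emph{Rayleigh fading channel}, $S$ is multiplied by a unit-mean exponential random variable that is known to the receiver.

\begin{cor}\label{co:examples}
For binary quantizers and KL divergence, the following hold.
\begin{enumerate}
\item[(i)] If the FC's channel has binary output and Eve's channel is any degraded version of it, then LRTs are universally optimal. In particular, this holds for an ideal link to the FC and an arbitrary link to Eve.
\item[(ii)] For two BSCs with $\rho_{fc},\rho_e\in[0,\frac12)$, LRTs are universally optimal if and only if $\rho_e\ge\rho_{fc}$.
\item[(iii)] For two Gaussian channels, or two Rayleigh fading channels, LRTs are universally optimal if and only if Eve's SNR is at most the FC's.
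\item[(iv)] There are output-symmetric channels, with Eve's degraded with respect to the FC's, for which LRTs are not universally optimal.
\end{enumerate}
\end{cor}

\begin{proof}
(i) If Eve's output does not depend on the input, then $D_E\equiv0$, and the convex function $D_{FC}$ attains its maximum on the boundary of $\Gamma$. Otherwise, let $p$ be the probability that the FC receives $1$, which is an affine function of $t$. Then $1/R=p(1-p)J(p)$, where $J$ belongs to the degrading channel. This is positive and concave by \eqref{eq:concave}, so $R$ is quasi-convex.

(ii) A BSC has $J(t)=1/(t(1-t)+\nu)$, where $\nu=\rho(1-\rho)/(1-2\rho)^2$ increases with $\rho$. Hence
\[
R(t)=1+\frac{\nu_e-\nu_{fc}}{t(1-t)+\nu_{fc}},
\]
which is quasi-convex exactly when $\nu_e\ge\nu_{fc}$.

(iii) Let $g$ be the density of $\ell=\log(q_1/q_0)$ under input $0$, and write $z=e^\ell$. Then
\[
tJ(t)=\int\frac{(z-1)^2}{z+(1-t)/t}\,g(\ell)\,d\ell .
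\]
For the Gaussian channel, $\ell\sim\mathcal N(-2S,4S)$, so $g\propto\exp(-\ell/2-\ell^2/(8S))$. For the fading channel, we average this density using $\int_0^\infty h^{-1/2}e^{-A/h-Bh}\,dh=\sqrt{\pi/B}\,e^{-2\sqrt{AB}}$. This gives $g\propto\exp(-\ell/2-|\ell|\sqrt{1+2/S}/2)$. In both cases, if the FC has the strictly larger SNR, then $g_{FC}/g_E$ is a continuous, strictly increasing and unbounded function of $|\ell|$.

We now use the classical variation-diminishing property of the Cauchy kernel \cite{Karlin}, in a form that can be checked directly. Fix $t_1<t_2<t_3$, and put $k_j=(1-t_j)/t_j$ and $\lambda=\max\{R(t_1),R(t_3)\}$. There are $0<z_1\le z_2$ such that $g_{FC}-\lambda g_E$ has the sign of $(z-z_1)(z-z_2)$ almost everywhere. By partial fractions,
\[
\frac{(z-z_1)(z-z_2)}{\prod_j(z+k_j)}=\sum_{j=1}^3\frac{c_j}{z+k_j},\qquad
c_j=\frac{(k_j+z_1)(k_j+z_2)}{\prod_{i\ne j}(k_i-k_j)},
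\]
so that $c_1,c_3>0>c_2$. Multiplying by $(z-1)^2(g_{FC}-\lambda g_E)$ and integrating, we obtain
\[
\sum_{j=1}^3c_j\,t_j\,J_E(t_j)\,[R(t_j)-\lambda]>0 .
\]
The first and third terms are nonpositive, so $R(t_2)<\lambda$. Thus $R$ is quasi-convex. If the SNRs are equal, $R$ is constant. If Eve has the larger SNR, the same strict inequality applies to $1/R$. Since $R(t)=R(1-t)$, it gives $R(\frac12)>R(\frac14)=R(\frac34)$, and $R$ is not quasi-convex.

(iv) Let the FC's link be ideal or a BSC with $0<\rho<\frac12$, each with probability $\frac12$, and let the FC know the state. Let Eve receive the FC's output in the ideal state, and an erasure otherwise. Then $R(t)=1+t(1-t)/(t(1-t)+\nu)$ with $\nu>0$, which has a strict maximum at $t=\frac12$.
\end{proof}

Part (ii) shows that the assumption of a noisier Eve in \cite{NV} cannot be dropped. Part (iv) shows that the usual orderings of channels do not decide the question. For instance, by the $\chi^2$ criterion of Makur and Polyanskiy \cite[Theorem 1]{Makur}, a discrete channel $W$ is less noisy than a discrete channel $V$ exactly when $R\ge1$. The optimality of LRTs depends on the shape of $R$ rather than on its size.

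\section{Quantizer Design for Networks of Non-Identical Sensors}\label{sec:network}

Dominance can be applied to one sensor at a time, whatever share of $\alpha$ that sensor uses. Problem \ref{pr:network} has a solution by compactness, and replacing each of its quantizers by a dominating LRQ gives the following.

\begin{cor}\label{co:network}
Suppose that every sensor satisfies Assumption \ref{as:finite}, and that its channels satisfy the hypotheses of Theorem \ref{th:main} or condition (a) of Theorem \ref{th:binary}. Then Problem \ref{pr:network} has a solution in which every sensor uses an LRQ.
\end{cor}

In \cite{NV}, the level $\alpha$ is divided among binary sensors by a greedy rule with no optimality guarantee. Corollary \ref{co:network} lets us choose the division and all $M$-ary thresholds together, to any accuracy. The method combines two standard tools, dynamic programming over contiguous cells (as in \cite{Ghazi}) and knapsack-type rounding \cite{Ibarra}.

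\begin{prop}\label{pr:dp}
Let all links be $M$-ary symmetric channels with $0<\rho_{fc_i}\le\rho_{e_i}\le(M-1)/M$, and let $w_{\min}$ be their smallest transition probability. Let $\mathcal D^*$ be the optimal value of Problem \ref{pr:network}. Given $\epsilon>0$, put $n=\lceil8NM/(w_{\min}\epsilon)\rceil$. From $n+1$ points on each sensor's LRT curve, one can compute LRQs with
\[
\mathcal D_{FC}\ge\mathcal D^*-\epsilon,\qquad\mathcal D_E\le\alpha+\epsilon,
\]
using $O(N^2M^2n^2(1+\alpha/\epsilon))$ arithmetic operations and evaluations of $\phi$.
\end{prop}

\begin{proof}
Parametrize each LRT curve by $t=(x+y)/2\in[0,1]$. The labels of the symbols do not matter for symmetric channels. An LRQ is therefore specified by breakpoints $0=t_0\le\dots\le t_M=1$, and its symbol probabilities are the increments $(\Delta x,\Delta y)$ of the curve between them. At each receiver, a cell contributes $\phi(w+\theta\Delta x,w+\theta\Delta y)\ge0$, where $(\theta,w)$ are the parameters of the link.

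Both partial derivatives of $\phi$ are at most $1/w_{\min}$ in absolute value on $[w_{\min},1]^2$. Rounding the breakpoints down to multiples of $1/n$ thus changes each contribution by at most $4/(w_{\min}n)$. By Corollary \ref{co:network}, some design on this grid has $\mathcal D_{FC}\ge\mathcal D^*-\epsilon/2$ and $\mathcal D_E\le\alpha+\epsilon/2$.

Round each cell's contribution at Eve down to a multiple of $\epsilon/(2NM)$, and process the $NM$ cells in order, sensor by sensor. The state is the current breakpoint together with Eve's rounded total, which we restrict to be at most $\alpha+\epsilon/2$. For each state, store the largest total at the FC. Each stage has $O(nNM(1+\alpha/\epsilon))$ states, and each state has at most $n+1$ successors. The design above is one of the candidates, and every candidate has $\mathcal D_E\le\alpha+\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

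We showed that, under Assumption \ref{as:finite}, LRQs with any number of levels remain optimal under a secrecy constraint when the links are $M$-ary symmetric and Eve's link is the noisier one. For three or more levels and an ideal link to the FC, adding erasures is the only possible extension within the class of positive, permutation-symmetric discrete channels. For two levels, we gave a criterion in terms of Fisher information that is sufficient for all channels, and necessary for output-symmetric channels or over the search space $y\ge x$. We have not characterized general channel pairs for $M\ge3$. In particular, our results do not cover multi-bit messages whose bits are sent separately over BSCs.

\appendices

\section{Proof of Proposition \ref{pr:exchange}}\label{ap:exchange}

For $l_1,l_2>0$, define
\[
A(l_1,l_2)=\int_{l_2}^{l_1}z^{s-2}\,dz,\qquad
m(l_1,l_2)=\frac{1}{A(l_1,l_2)}\int_{l_2}^{l_1}z^{s-1}\,dz,
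\]
with $m(l,l)=l$. Thus $m$ is the mean of $z$ between $l_2$ and $l_1$ under the weight $z^{s-2}$. It is strictly increasing in each argument, and lies strictly between distinct arguments. For $s=1$, it is the logarithmic mean. We first compare nested intervals that have the same mean.

\begin{lemma}\label{le:nested}
Let $0<l_2\le L_2<L_1\le l_1$ and $m(l_1,l_2)=m(L_1,L_2)=m$. Put $\beta=A(l_1,l_2)/A(L_1,L_2)$. Then
\[
l_1^{s-1}(l_1-m)^2\ge\beta L_1^{s-1}(L_1-m)^2,\qquad
l_2^{s-2}(l_2-m)^2\ge\beta L_2^{s-2}(L_2-m)^2 .
\]
Both inequalities are strict unless $(l_1,l_2)=(L_1,L_2)$.
\end{lemma}

\begin{proof}
By homogeneity, we may take $m=1$. Assume that the intervals differ. Let $B(l)=\int_1^l(z-1)z^{s-2}\,dz$, which is positive for $l\ne1$. The conditions on the means say that $B(l_1)=B(l_2)=:B$ and $B(L_1)=B(L_2)=:\hat B$.

Let $e(l)$ be the mean of $|z-1|$ between $1$ and $l$ under the weight $z^{s-2}$. It increases strictly as $l$ moves away from $1$ on either side. Therefore,
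\[
\frac{A(l_1,l_2)}{B}=\frac1{e(l_1)}+\frac1{e(l_2)}<\frac1{e(L_1)}+\frac1{e(L_2)}=\frac{A(L_1,L_2)}{\hat B},
\]
that is, $\beta<B/\hat B$.

Next, substitute $z=l/(t+(1-t)l)$ and $z=1-t+tl$, respectively, in the integral $B(l)$. This gives
\[
\frac{B(l)}{l^{s-1}(l-1)^2}=\int_0^1\frac{t\,dt}{(t+(1-t)l)^{1+s}},\qquad
\frac{B(l)}{l^{s-2}(l-1)^2}=\int_0^1t\Big(\frac{l}{1-t+tl}\Big)^{2-s}dt .
\]
The first expression is nonincreasing in $l$. The second is nondecreasing in $l$, because $s\le2$. Compare the first at $l_1\ge L_1$, and the second at $l_2\le L_2$. We obtain the two claimed inequalities with the larger factor $B/\hat B$ in place of $\beta$.
\end{proof}

We now prove the proposition. Write
\[
(a_1,b_1)=(a,b),\qquad(a_2,b_2)=(S-a,T-b),\qquad(\hat a_i,\hat b_i)=(a_i+d_i,b_i+e_i),
\]
and let $l_i=a_i/b_i$ and $L_i=\hat a_i/\hat b_i$. The partial derivatives of $\phi$ at a point with ratio $l$ are $f'(l)$ and $f(l)-lf'(l)$. Hence
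\[
F_a=A(l_1,l_2),\qquad F_b=-m(l_1,l_2)\,A(l_1,l_2),
\]
and the second derivative of $F$ in the direction $(\xi,1)$ is
\[
H_F(\xi)=\sum_{i=1}^2\frac{l_i^{s-2}(l_i-\xi)^2}{b_i}.
\]
The same formulas hold for $G$, with $L_i$ and $\hat b_i$ in place of $l_i$ and $b_i$.

\emph{The curve.} If $L_1\ne L_2$ at the given point, then $G_a\ne0$, and we take the level curve of $G$ given by the implicit function theorem. If $L_1=L_2=L$, we take the line with $a'(b)=L$. On this line both ratios stay equal to $L$, so $G=(\hat b_1+\hat b_2)f(L)$ is constant. In both cases, $a'(b)=m(L_1,L_2)$ at the given point. Suppose now that $F$ has a local maximum there along the curve.

\emph{Case 1: $l_1\ne l_2$.} By symmetry, assume $l_1>l_2$. The derivative of $F$ along the curve is $A(l_1,l_2)[m(L_1,L_2)-m(l_1,l_2)]$. It vanishes, so the two means have a common value $m$.

Let $\kappa\in[0,\infty]$ be the ratio of the first to the second coordinate of the vector of which both offsets are multiples. Each $L_i$ lies between $l_i$ and $\kappa$, and equals $\kappa$ only if $l_i=\kappa$. If $\kappa\le l_2$, then $L_i\le l_i$ for both $i$, and the equality of the means forces $L_i=l_i$. The same conclusion holds if $\kappa\ge l_1$. If $l_2<\kappa<l_1$, then $l_2\le L_2<\kappa<L_1\le l_1$. So Lemma \ref{le:nested} applies in every case.

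Since $G$ is constant on the curve, $H_G(m)+G_a\,a''(b)=0$. With $\beta=F_a/G_a$, the second derivative of $F$ along the curve is therefore
\[
H_F(m)-\beta H_G(m)=
\bigg[\frac{l_1^{s-1}(l_1-m)^2}{a_1}-\beta\frac{L_1^{s-1}(L_1-m)^2}{\hat a_1}\bigg]
+\bigg[\frac{l_2^{s-2}(l_2-m)^2}{b_2}-\beta\frac{L_2^{s-2}(L_2-m)^2}{\hat b_2}\bigg].
\]
We have $\hat a_1\ge a_1$ and $\hat b_2\ge b_2$. By Lemma \ref{le:nested}, both brackets are nonnegative, and they are positive unless $(L_1,L_2)=(l_1,l_2)$. In the latter case, $\beta=1$ and $d_i=l_ie_i$. A nonzero offset then has two positive coordinates, which makes its bracket positive. A positive second derivative is impossible at a local maximum. So both offsets vanish, and $F=G$ is constant on the curve. This proves (i), and shows that Case 1 does not occur under the hypothesis of (ii).

\emph{Case 2: $l_1=l_2$.} The common value is $S/T$. The gradient of the convex function $F$ vanishes exactly on the line $a=(S/T)b$, so this line is the set of its global minimizers. The given point is thus both a minimum and a local maximum of $F$ along the curve, which proves (i). It also follows that, near the point, the curve coincides with this line. Since $G$ is constant there, $H_G(S/T)=0$, and so $L_i=l_i$ for both $i$. If $d_i=e_i>0$, this forces $l_i=1$, which proves (ii). \qed

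\section{Proof of Necessity in Theorem \ref{th:converse}}\label{ap:converse}

Let $\mathcal Z=\{z:V(z|1)\ne V(z|2)\}$. For each output $z$, let $\zeta(z)$ be the vector with entries
\[
\zeta_u(z)=\frac{V(z|u)}{V(z|1)+V(z|2)},\qquad u=3,\dots,M .
\]

\begin{lemma}\label{le:columns}
If $\zeta$ is constant on $\mathcal Z$, then $V$ is an $M$-ary symmetric channel followed by an erasure channel.
\end{lemma}

\begin{proof}
If $\mathcal Z$ is empty, symmetry makes every column constant, and $V$ erases every symbol. Otherwise, scale each column of $V$ to have sum one. By symmetry among the inputs $3,\dots,M$, all entries of the constant vector $\zeta$ are equal. By symmetry among all inputs, there is then a number $c$ with the following property. If a scaled column $v$ has $v_i\ne v_j$, then all its other entries equal $c$.

Take such a column. One of $v_i,v_j$ differs from $c$, say $v_i$. Since $M\ge3$, there is a third index $k$, and $v_k=c\ne v_i$. Applying the property to $i$ and $k$ gives $v_j=c$. So every nonconstant scaled column is a permutation of $(1-(M-1)c,c,\dots,c)$. By symmetry, the $M$ permutations have equal total weight. Merging proportional columns gives the stated form, with the constant columns forming the erasure symbol.
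\end{proof}

Now let $V$ not have this form. By Lemma \ref{le:columns}, we can fix positive numbers $\pi_3,\dots,\pi_M$ with sum $\frac12$ such that $\sum_u\pi_u\zeta_u(z)$ is not constant on $\mathcal Z$. We build a model with two nearly equal likelihood ratios and $M-2$ widely spaced ones. We then show that a randomized quantizer can separate the two close letters slightly at almost no cost in secrecy, whereas an LRQ cannot.

\emph{Step 1: The observation model.} Let $K>2$ be large and $0<\epsilon\le\frac18$ be small. On the letters $r\in\{1,\dots,M\}$, put
\begin{gather*}
P_0(1)=\tfrac14+\epsilon,\qquad P_0(2)=\tfrac14-\epsilon,\qquad P_1(1)=P_1(2)=t/2,\\
P_0(r)=\pi_r,\qquad P_1(r)=\pi_rK^{4-2r}\qquad(r\ge3),
\end{gather*}
where $t\in[\frac12,1]$ normalizes $P_1$. The ratios $\ell_r=P_0(r)/P_1(r)$ satisfy $\ell_2<\ell_1\le2$, and $\ell_r=K^{2r-4}$ for $r\ge3$. Every $P_0(r)$ is at least $p=\min\{\frac18,\pi_3,\dots,\pi_M\}$. Merging the letters $1$ and $2$ reduces the divergence to $F_0=D(P_0\|P_1)-\Delta$, where
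\[
\Delta=(\tfrac14+\epsilon)\log(1+4\epsilon)+(\tfrac14-\epsilon)\log(1-4\epsilon)\le8\epsilon^2 .
\]

\emph{Step 2: Eve's divergence for simple quantizers.} Call a quantizer \emph{simple} if it maps each letter $r\ge3$ to the symbol $r$, and maps the letters $1,2$ into the symbols $1,2$. Suppose it sends the letter $r\in\{1,2\}$ to the symbol $1$ with probability $\frac12+h_r$. Then
\begin{equation}\label{eq:simple}
x_1=\tfrac14+\tfrac14(h_1+h_2)+\epsilon(h_1-h_2),\qquad y_1=\tfrac t2+\tfrac t2(h_1+h_2).
\end{equation}
Eve's divergence is $g(x_1,y_1)$, where $g$ is a smooth convex function on $[0,\frac12]\times[0,t]$ that does not depend on $\epsilon$. By the symmetry of $V$, the gradient of $g$ vanishes at the center $(\frac14,\frac t2)$. Let $G_0$ be the value of $g$ there. The second derivative of $g$ in the direction $(\xi,\eta)$ is
\[
\sum_{z\in\mathcal Z}\frac{(V(z|1)-V(z|2))^2}{(\mathbf xV)_z}\,(\xi-L_z\eta)^2,\qquad L_z=\frac{(\mathbf xV)_z}{(\mathbf yV)_z}.
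\]
At the center, $L_z\to\frac12+2\sum_u\pi_u\zeta_u(z)$ as $K\to\infty$. This limit is not constant on $\mathcal Z$, so the limiting Hessian is positive definite. Since $V$ is positive, the Hessian is continuous in $(\mathbf x,\mathbf y)$. Together with convexity, this gives constants $c_0,d_0>0$ such that, for all large $K$,
\begin{equation}\label{eq:growth}
g(x_1,y_1)\ge G_0+c_0\min\{d,d_0\}^2,
\end{equation}
where $d$ is the Euclidean distance from $(x_1,y_1)$ to the center. The positivity of $V$ also makes $D_E$ a $C$-Lipschitz function of $(\mathbf x,\mathbf y)$ in the $\ell^1$ norm, with $C$ depending only on $V$.

Let $\omega(z)=z-1-\log z$ and $\omega_K=\min\{\omega(1/K),\omega(K/2)\}$, which tends to infinity with $K$. Fix $K$ so large that \eqref{eq:growth} holds and $\omega_K\ge576\,C/(c_0p)$. Then fix $\epsilon\le\min\{\frac18,d_0\}$ with $8\epsilon^2<p\,\omega_K$.

\emph{Step 3: An LRQ with $D_{FC}>F_0$ is nearly simple.} Let $\gamma$ be such an LRQ, and put $l_j=x_j/y_j$ for each used symbol $j$. Expanding $\omega$ shows that
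\begin{equation}\label{eq:loss}
\sum_{r,j}P_0(r)\,\gamma_j(r)\,\omega(l_j/\ell_r)=D(P_0\|P_1)-D_{FC}<\Delta .
\end{equation}
Divide the letters into the $M-1$ groups $\{1,2\},\{3\},\dots,\{M\}$. Assign a used symbol $j$ to $\{1,2\}$ if $l_j<K$. Assign it to $\{r\}$ if $K^{2r-5}\le l_j<K^{2r-3}$, with no upper limit when $r=M$. Call $(r,j)$ a \emph{mismatch} if $j$ is not assigned to the group of $r$. A mismatch has $l_j/\ell_r\le1/K$ or $l_j/\ell_r\ge K/2$, and so $\omega(l_j/\ell_r)\ge\omega_K$. By \eqref{eq:loss},
\[
\delta:=\sum_{\text{mismatches }(r,j)}\gamma_j(r)\le\frac{8\epsilon^2}{p\,\omega_K}<1 .
\]
In particular, every group is assigned at least one symbol.

Suppose that $\{1,2\}$ is assigned only one symbol $j$. Then the left side of \eqref{eq:loss} is at least
\[
\sum_{r=1}^2P_0(r)\min\{\omega(l_j/\ell_r),\omega_K\}.
\]
If either minimum equals $\omega_K$, this sum is at least $p\,\omega_K>\Delta$. Otherwise it is at least $\min_{l>0}\sum_{r=1}^2P_0(r)\,\omega(l/\ell_r)$, which is attained at $l=1/(2t)$ and equals $\Delta$. Both possibilities contradict \eqref{eq:loss}.

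So $\{1,2\}$ is assigned two symbols, and every other group exactly one. Relabeling the symbols changes neither divergence. We may therefore assume that $\{1,2\}$ is assigned the symbols $1,2$, and that $\{r\}$ is assigned the symbol $r$.

\emph{Step 4: Such an LRQ has $D_E$ bounded away from $G_0$.} Since $\gamma$ is an LRQ and $\ell_1\ne\ell_2$, one of the four numbers $\gamma_j(r)$ with $j,r\in\{1,2\}$ is zero. Move the probability of each mismatch to a symbol assigned to the letter's own group, in such a way that this number stays zero. The result is a simple quantizer, whose operating point is within $4\delta$ of that of $\gamma$ in the $\ell^1$ norm. It has $\max\{|h_1|,|h_2|\}=\frac12$, that is, $|h_1+h_2|+|h_1-h_2|=1$.

By \eqref{eq:simple}, its distance $d$ from the center satisfies $|h_1+h_2|\le4d$ and $\epsilon|h_1-h_2|\le2d$. Hence $1\le4d+2d/\epsilon\le3d/\epsilon$, so $d\ge\epsilon/3$. By \eqref{eq:growth} and the choice of $K$, the LRQ $\gamma$ has
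\begin{equation}\label{eq:gap}
D_E\ge G_0+\frac{c_0\epsilon^2}{9}-\frac{32\,C\epsilon^2}{p\,\omega_K}\ge G_0+\frac{c_0\epsilon^2}{18}.
\end{equation}

\emph{Step 5: A quantizer that no LRQ dominates.} Take the simple quantizer with $h_1=h$ and $h_2=-h$, where $h>0$. Its symbols $1$ and $2$ have different likelihood ratios, so $D_{FC}>F_0$ by the strict log-sum inequality. As $h\to0$, its $D_E$ tends to $G_0$. For small $h$, its $D_E$ is therefore below the right side of \eqref{eq:gap}, and no LRQ dominates it. \qed

\end{document}
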